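# A smoothing algorithm for $P_0$-LCP that tolerates violations of the $P_*(\kappa)$ inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general iteration bounds of smoothing and interior-point methods for $P_*(\kappa)$-LCP grow like a power of $\kappa$. One vector that violates the defining inequality badly therefore makes them useless. We show that such violations, however large, are harmless unless they realize all sign patterns on ("shatter") a large set of indices.

We give a randomized piecewise linear smoothing algorithm for the LCP with a $P_0$-matrix and a bound $U$ on the variables. Suppose that, after some positive row scaling, the violations of the $P_*(\kappa)$ inequality shatter no set of more than $d$ indices. Then the algorithm finds an $\epsilon$-solution in $\sqrt{1+\kappa}\,(n\Lambda)^{O(d+1)}$ expected Newton iterations, where $\Lambda$ is logarithmic in $U$, $1/\epsilon$ and the norms of the data. It is not told $\kappa$, $d$ or the scaling. If the matrix has a finite handicap and the problem has a feasible interior point, the bound on the variables can be removed, and the true handicap enters only through its logarithm.

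The case $d=0$ covers all rescaled $P_*(\kappa)$-matrices. The case $d=1$ already covers matrices whose handicap is exponential, or infinite, under every scaling. In general $d$ can be of order $n$, so we do not obtain a polynomial algorithm for all sufficient matrices.

## 1 Introduction

Given an $n\times n$ matrix $M$ with $n\ge2$ and a vector $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for $(x,y)$ such that

$$y=Mx+q,\qquad (x,y)\ge(0,0),\qquad x_jy_j=0\quad(j\in N),\tag{1.1}$$

where $N=\{1,\dots,n\}$. Write $\pi_j(\xi)=\xi_j[M\xi]_j$. The matrix $M$ is a $P_0$-matrix if all its principal minors are nonnegative. Equivalently, every $\xi\ne0$ has an index with $\xi_j\neq0$ and $\pi_j(\xi)\ge0$ [CPS92]. It belongs to $P_*(\kappa)$, $\kappa\ge0$, if every $\xi$ satisfies

$$(1+4\kappa)\sum_{\pi_j(\xi)>0}\pi_j(\xi)+\sum_{\pi_j(\xi)<0}\pi_j(\xi)\ \ge\ 0.\tag{1.2}$$

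The least such $\kappa$ is the *handicap* of $M$. It is finite exactly for sufficient matrices, which include all $P$-matrices (see [EV26]).

The smoothing algorithm of [HIY00] was extended to $P_*(\kappa)$-LCP in [Ext], with a bound polynomial in $\kappa$ and $1/\epsilon$. It is remarked there that the algorithm also applies to $P_0$-matrices, but no bound is given for them. For monotone problems, bounds logarithmic in $1/\epsilon$ have been obtained with smoothing techniques [XB99, DDLZ26].

The more serious obstacle is $\kappa$. Interior-point methods need $O((1+\kappa)\sqrt n\,L)$ iterations on input of length $L$ [KMNY91]; see [MVV26] for a recent sharper analysis. But the handicap can be exponential in $n$ [dKE11]. E.-Nagy and Végh [EV26] replaced it by the least handicap over all row scalings, and showed that this can still be exponential in $L$.

These bounds are governed by the worst vector in (1.2). We ask instead how many different sign patterns the bad vectors have. Let

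$$K_i=\{\xi\in\mathbb R^n\mid \text{for each } l\ne i,\ \xi_l=0\ \text{or}\ \pi_l(\xi)<0\}.$$

The Newton directions that arise when only the $i$-th smoothing parameter changes lie in $K_i$. For a $P_0$-matrix,

$$0\ne\xi\in K_i\ \Longrightarrow\ \xi_i\ne0\ \text{ and }\ \pi_i(\xi)\ge0.\tag{1.3}$$

**Definition 1.1.** A vector $\xi\in K_i$ *violates $\kappa$ at* $j\ne i$ if $(1+4\kappa)\pi_i(\xi)+\pi_j(\xi)<0$. A nonempty set $T\subset N\setminus\{i\}$ is *shattered from* $i$ if, for every $\sigma\in\{-1,1\}^T$, some $\xi\in K_i$ violates $\kappa$ at all $j\in T$ and has $\operatorname{sgn}\xi_j=\sigma_j$ $(j\in T)$. The class $P_*^d(\kappa)$ consists of the $P_0$-matrices for which no set of $d+1$ indices is shattered from any $i$.

**Condition 1.2.**

(i) $RM\in P_*^d(\kappa)$ for some positive diagonal matrix $R=\operatorname{diag}\{R_j\}$.

(ii) $M\in P_*(\bar\kappa)$ for some $\bar\kappa$, and there is $(\mathring x,\mathring y)>(0,0)$ with $\mathring y=M\mathring x+q$.

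For $0<\epsilon\le1\le U$, we call $(x,y)$ an *$\epsilon$-solution with bound $U$* if $y=Mx+q$ and, for every $j\in N$,

$$0\le x_j\le 2U,\qquad x_jy_j\le\epsilon,\qquad y_j\ge0\ \text{ whenever } x_j<U.\tag{1.4}$$

Some such bound is needed, because (1.1) is NP-complete for $P_0$-matrices [KMNY91].

Our main result, Theorem 4.4, finds such a point under Condition 1.2(i) in $\sqrt{1+\kappa}\,(n\Lambda)^{O(d+1)}$ expected Newton iterations. Condition 1.2(ii) is the assumption of [Ext]. We use it only to make the bound $U$ inactive, and $\bar\kappa$ may be exponentially larger than $\kappa$.

Every $P_0$-matrix lies in $P_*^{n-1}(0)$. The next proposition, proved in Section 3, shows what the low levels contain.

**Proposition 1.3.** *Let $M$ be a $P_0$-matrix.*

(i) *If every $\xi$ satisfies (1.2) after up to $d$ of the most negative terms are deleted, then $M\in P_*^d(\kappa)$. In particular, $P_*(\kappa)\subset P_*^0(\kappa)$.*

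(ii) *If (1.2) holds outside a union of $K\ge1$ closed orthants, then $M\in P_*^{\lfloor\log_2K\rfloor}(\kappa)$.*

(iii) *If the off-diagonal entries of $M$ are nonpositive, then $M\in P_*^1(0)$. If $M$ is a nonnegative diagonal matrix plus a matrix of rank $k$, then $M\in P_*^k(0)$.*

(iv) *If $M$ has a finite handicap and $M_{jl}=0$ for $l>j+1$, then $RM\in P_*^1(0)$ for some positive diagonal $R$.*

(v) *Let $k\ge3$ be odd, and let $[C\xi]_l=\xi_l+2\xi_{l-1}$ with indices modulo $k$. Then $C\in P_*^1(0)$, but $RC\in P_*(\kappa)$ implies $1+4\kappa\ge(3/2)^{2k-4}/15$.*

(vi) *Let $A$ be positive definite, not necessarily symmetric, on an index set that shares exactly one index $v$ with that of $C$, and let $A_{vv}\le1/4$. Then $M=A+C$, with both terms padded by zeros, obeys the lower bound of (v), and $RM\in P_*^2(0)$ for some positive diagonal $R$.*

Part (iii) includes $\left(\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right)$, whose handicap is infinite under every scaling. The matrices in (v) are those of Morris [Mor02]. The structured families in (iii)–(vi) can be treated one by one with special methods (for example [Cha70, GS12]), whereas our algorithm recognizes no structure. We know of no earlier polynomial bound for $P_*^d(\kappa)$ with a fixed $d\ge1$.

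The Chen–Harker–Kanzow–Smale function

$$\phi(\mu,s,t)=s+t-\sqrt{(s-t)^2+4\mu^2}$$

vanishes on the branch $st=\mu^2$, $s>0$. We write $\nu=\mu^2$. Each index receives its own $\nu$, as in target-following methods [JRTV96]. Its hyperbola is replaced by the envelope of a random set of tangents, and the resulting path is followed as in parametric principal pivoting [CPS92].

The analysis combines a sampling argument in the style of Clarkson and Shor [CS89] with Natarajan's form of Sauer's lemma [Nat89, HL95]. Randomizing a polyhedron to shorten a pivot path goes back at least to [KS06]. Learning a row scaling from failed runs is the idea of [EV26]; we use a counter in place of their ellipsoid method.

## 2 A smoothing algorithm for $P_0$-LCP

Throughout, $M$ is a $P_0$-matrix. Set

$$Y=1+\|q\|_\infty+2U\|M\|_\infty,\qquad \Lambda=\lceil\log_4(4UY/\epsilon)\rceil,\qquad a=2U4^{-\Lambda}.$$

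The smoothing parameter at *level* $\ell\in\{0,\dots,\Lambda\}$ is $\nu^{(\ell)}=4^{1-\ell}UY$. Thus

$$\nu^{(\Lambda)}\le\epsilon,\qquad \frac{3\nu^{(0)}}{4\cdot 2U}=\frac{3\nu^{(\Lambda)}}{4a}=\frac32Y.\tag{2.1}$$

The sampling parameters are

$$p=\frac1{4n},\quad H=\lceil4n\ln(12n\Lambda)\rceil,\quad \theta=1+\frac1{3H},\quad m=5\Lambda H,\quad\eta=\frac1{30H}.$$

Note that $H\ge10$ and $4/3\le\theta^H<3/2$.

The $m$ numbers $\theta^k/(2U)$, $0\le k<m$, are the *ground numbers*. They form $5\Lambda$ blocks of $H$ consecutive numbers. We use two kinds of random objects.

- A *sample* $B$ contains each ground number independently with probability $p$. It is *admissible* if it meets every block.
- A *wall* is $u=U\theta^g$, where $\Pr[g=k]=p(1-p)^k$ for $k\ge0$. It is *admissible* if $g<H$, and then $U\le u<2U$.

Since $n(5\Lambda+1)(1-p)^H\le1/2$, we have for independent draws

$$\Pr[\,n\text{ samples and }n\text{ walls are all admissible}\,]\ge1/2.\tag{2.2}$$

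For nonempty $B$, let $\psi_B(s)=\max_{b\in B}b(2-bs)$, and define the *curve*

$$\mathcal C(\nu,B,u)=\{(s,\nu\psi_B(s))\mid s\le u\}\ \cup\ \{(u,t)\mid t\le\nu\psi_B(u)\}.$$

It consists of at most $m$ pieces of tangents of $st=\nu$ and one vertical ray. So it has at most $m$ vertices. For empty $B$ the curve is empty.

**Proposition 2.1.**

(i) *For $s>0$, the maximum in $\psi_B(s)$ is attained by the elements of $B$ nearest to $1/s$.*

(ii) *If $B$ is admissible and $a\le s\le2U$, every maximizer $b$ has $|bs-1|\le1/2$. Hence $3/4\le s\psi_B(s)\le1$.*

(iii) *Two points $(s,t)$ and $(s',t')$ of a curve satisfy $s=s'$ or $(s-s')(t-t')<0$.*

**Proof:** (i) follows from $b(2-bs)=(1-(bs-1)^2)/s$.

(ii): We have $1\le2U/s\le4^\Lambda<(4/3)^{5\Lambda}\le\theta^m$. So all numbers of some block are within a factor $\theta^H<3/2$ of $1/s$, and $B$ contains one of them.

(iii) holds because $\psi_B$ is strictly decreasing. ∎

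**Nondegeneracy.** The *ground lines* are the tangents $t=\nu^{(\ell)}b(2-bs)$, for all levels and ground numbers, and the verticals $s=U\theta^g\le2U$ with integer $g\ge0$. A *node* is a point on two ground lines. There are finitely many of both. We assume that no solution of $y=Mx+q$ has either of the following forms.

- (N1) All $n$ pairs $(x_l,y_l)$ lie on ground lines, and one of them is a node.
- (N2) Some $n-1$ pairs lie on ground lines, and two of these are nodes.

Once the lines and nodes are chosen, each form describes an affine set of dimension $n-1$ in $\mathbb R^{2n}$. So the assumption holds for $q$ outside finitely many hyperplanes. In particular, it holds for $q+(\delta,\delta^2,\dots,\delta^n)$ for all small $\delta>0$.

The lexicographic rule [CPS92] runs the algorithm on this perturbed vector symbolically. The term $1$ in $Y$ allows for the perturbation, so $\|y\|_\infty\le Y$ whenever $x\in[0,2U]^n$. At the end we put $\delta=0$, and the output stays on its closed pieces.

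**The Newton system.** Let $\ell_l$ be the current level of index $l$, let $\nu_l=\nu^{(\ell_l)}$, and let $\mathcal C_l$ be its current curve. Suppose that every pair except the $i$-th lies on its curve. The Newton direction, normalized in its $i$-th component, solves

$$\begin{aligned}&\Delta y=M\Delta x,\qquad\Delta x_i=-1,\\ &\nu_lb_l^2\,\Delta x_l+\Delta y_l=0&&\text{if $l\ne i$ is on the tangent given by $b_l$},\\ &\Delta x_l=0&&\text{if $l\neq i$ is on its vertical ray}.\end{aligned}\tag{2.3}$$

A solution of the homogeneous system has $\Delta x\in K_i$ and $\Delta x_i=0$, so it vanishes by (1.3). Hence (2.3) has a unique solution.

The algorithm keeps integer *priorities* $r_j$ and a *budget* $Q$.

**Algorithm.**

**Step 0:** Let $Q:=1$.

**Step 1 (a stage):** Let $r:=0\in\mathbb Z^n$. Perform Step 2 up to $2n^2\Lambda$ times. If all these runs are abandoned, let $Q:=2Q$ and repeat Step 1.

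**Step 2 (a run):** Draw new independent walls $u_j$ and samples $B_{j\ell}$ $(j\in N,\ 0\le\ell\le\Lambda)$, redrawing each until it is admissible. The current curve of $j$ is always $\mathcal C_j=\mathcal C(\nu_j,B_{j\ell_j},u_j)$. Put all levels equal to $0$, and let $x:=u$ and $y:=Mu+q$.

For $\tau=1-\max_jr_j,\dots,\Lambda$, and for each $i$ in turn with $1\le\tau+r_i\le\Lambda$, make the following *move*.

- **step 2.1** Raise $\ell_i$ by one, to $\tau+r_i$.
- **step 2.2** While $(x_i,y_i)\notin\mathcal C_i$, do a Newton iteration. Solve (2.3), and advance along the direction until $(x_i,y_i)$ reaches $\mathcal C_i$ or another pair reaches a vertex of its curve. In the second case, pass to the adjacent piece of that curve.
- **step 2.3** If step 2.2 has not finished after $Q$ iterations, let $r_i:=r_i+1$ and abandon the run.

If all $n\Lambda$ moves are completed, stop and output $(x,y)$.

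The algorithm uses only $M$, $q$, $U$ and $\epsilon$.

## 3 Some basic results

The first proposition adapts the level set estimate in Proposition 3.1 of [Ext]. It is the only way in which the true handicap enters the complexity bound.

**Proposition 3.1.** *Suppose that Condition 1.2(ii) holds and that*

$$U>\gamma:=\frac{(1+4\bar\kappa)(n\epsilon+\mathring x^T\mathring y)}{\min_j\mathring y_j}.$$

*Then every $\epsilon$-solution with bound $U$ has $x_j\le\gamma$ for all $j$, and hence $y\ge0$.*

**Proof:** Let $\xi=x-\mathring x$ and $c_j=\epsilon+\mathring x_j\mathring y_j$. We claim that $\pi_j(\xi)\le c_j-x_j\mathring y_j$. If $y_j\ge0$, this follows by expanding the product. If $y_j<0$, then $x_j\ge U>\mathring x_j$, and so $\pi_j(\xi)\le-(x_j-\mathring x_j)\mathring y_j$.

If $\pi_j(\xi)\ge0$, the claim gives $x_j\mathring y_j\le c_j$. Otherwise (1.2) gives

$$0\le(1+4\bar\kappa)\sum_{l\ne j}c_l+c_j-x_j\mathring y_j.$$

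In both cases $x_j\le\gamma$. ∎

Fix $i$ and nonempty curves $\mathcal C_l$ $(l\ne i)$, not necessarily admissible. Put

$$\Gamma=\{(x,y)\mid y=Mx+q,\ (x_l,y_l)\in\mathcal C_l\ (l\ne i)\}.$$

**Proposition 3.2.**

(i) *If $(x,y),(x',y')\in\Gamma$, then $x-x'\in K_i$. The set $\Gamma$ is a continuous piecewise linear path with finitely many pieces. It is parametrized by $x_i\in\mathbb R$, and $y_i$ is nondecreasing in $x_i$.*

(ii) *Two distinct points of $\Gamma$ cannot share a node in a coordinate $j\ne i$ and also share a ground line in every coordinate $l\ne i,j$.*

(iii) *In the algorithm, a move that is not abandoned ends on all $n$ current curves. If the move is not empty, it follows $\Gamma$, and along it*

$$x\in[a,2U]^n,\qquad y_i>0,\qquad x_iy_i\le\nu,\tag{3.1}$$

*where $\nu$ is the parameter of $i$ before step 2.1. Without the budget, every move would end after finitely many iterations.*

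(iv) *The output is an $\epsilon$-solution with bound $U$.*

**Proof:** (i): The first claim is Proposition 2.1(iii). Parametrize each curve by $w_l=s_l-t_l\in\mathbb R$, and consider the map

$$w\mapsto\Big(t_l-\sum_{k\ne i}M_{lk}s_k\Big)_{l\ne i}$$

from $\mathbb R^{n-1}$ to itself. It is continuous and piecewise linear with finitely many pieces. By (1.3) it is injective. Its image is open by invariance of domain, and closed because it is a finite union of polyhedra. So it is a piecewise linear homeomorphism.

The path $\Gamma$ is obtained by applying its inverse to $(q_l+M_{li}x_i)_{l\ne i}$. The monotonicity of $y_i$ is (1.3).

(ii): The two points have different values of $x_i$. So the line through them contains a point with $x_i=U$, and that point has the form (N1).

(iii): By (2.1) and Proposition 2.1(ii), the initial point of a run lies on all vertical rays. Inductively, a move starts on the $n$ old curves with $x\in(a,2U]^n$. By (N1), no pair is then at a vertex.

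On $[a,2U]$ the old graph of index $i$ has height at least $3\nu/(4s)$, and the new one has height at most $\nu/(4s)$. So either the move is empty, or $(x_i,y_i)$ starts strictly above the new graph, with $x_iy_i\le\nu$.

Follow $\Gamma$ with $x_i$ decreasing until the new graph is met. No $x_l$ can reach $a$: at the first such point we would have $y_l\ge3Y/2$ by (2.1), although $\|y\|_\infty\le Y$. Hence the new graph is met. Until then $y_i$ is positive and does not increase, which proves (3.1).

It remains to see that step 2.2 traces this arc. By (N2), at most one pair $j\ne i$ is at a vertex at any time. Suppose that $\Gamma$ used the same piece of $\mathcal C_j$ on both sides of such a point. Then $\Gamma$ would be straight there, because (2.3) has a unique solution. So $(x_j,y_j)$ would stay at the vertex, contrary to (ii). Thus $\Gamma$ passes to the adjacent piece.

(iv): At the end all levels equal $\Lambda$. By Proposition 2.1(ii), $x_jy_j\le\epsilon$, and $y_j>0$ unless $x_j=u_j\ge U$. ∎

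Let $F\subset L_1\times\dots\times L_k$. We say that $F$ has a *cube* on a set $T$ of coordinates if its projection to $T$ contains a product of two-element sets. The following bound is known [Nat89, HL95], and we include the short proof.

**Proposition 3.3.** *Let $k<n$ and $|L_l|\le m+1$ for all $l$. If $F$ has no cube on $d+1$ coordinates, then $|F|\le(nm^2)^d$.*

**Proof:** Let $c=\binom{m+1}2\le m^2$. We show that $|F|\le\sum_{t\le d}\binom kt c^t$ by induction on $k$. The cases $k=0$ and $d=0$ are clear.

Let $F'$ be the projection of $F$ to the first $k-1$ coordinates. For each pair $\{\alpha,\beta\}\subset L_k$, let $F_{\alpha\beta}\subset F'$ consist of the vectors that extend to $F$ by both $\alpha$ and $\beta$. Then $|F|\le|F'|+\sum|F_{\alpha\beta}|$. The set $F'$ has no cube on $d+1$ coordinates, and no $F_{\alpha\beta}$ has one on $d$ coordinates. Pascal's rule completes the induction. The resulting sum is at most $(1+kc)^d\le(nm^2)^d$. ∎

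**Proof of Proposition 1.3:** If $\xi\in K_i$ violates $\kappa$ at $j$, then (1.2) fails for $\xi$, and it still fails after any other negative terms are deleted. This proves (i). It also proves (ii), since vectors with different strict signs on $T$ lie in no common closed orthant. Applied to $\bar\kappa$, it shows for $M\in P_*(\bar\kappa)$ that

$$R_i\ge(1+4\bar\kappa)R_j\ \Longrightarrow\ R_i\pi_i(\xi)+R_j\pi_j(\xi)\ge0\quad(\xi\in K_i).\tag{3.2}$$

Below, $\xi\in K_i$. For $l\ne i$ with $\xi_l\ne0$ we have $[M\xi]_l=-D_l\xi_l$ with $D_l>0$. We use the fact that a $P_0$-matrix plus a positive diagonal matrix is a $P$-matrix.

(iii): Let $S=\{l\ne i\mid\xi_l\ne0\}$, so that $(M_{SS}+D)\xi_S=-M_{Si}\xi_i$. A $P$-matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence all nonzero entries of $\xi$ have the same sign.

Next let $M$ be a nonnegative diagonal matrix plus $VW^T$, where $V$ has $k$ columns. Then $\operatorname{sgn}\xi_l=-\operatorname{sgn}[VW^T\xi]_l$ on $S$. Any $k+1$ rows of $V$ are linearly dependent, and a dependence excludes a strict sign pattern.

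(iv): Take $R_j=(1+4\bar\kappa)^{-j}$. By (3.2), violations occur only at indices below $i$. For $l<i$ with $\xi_l\ne0$, let $S=\{j\le l\mid\xi_j\ne0\}$. Then

$$\xi_l=-M_{l,l+1}\,\xi_{l+1}\,[(M_{SS}+D)^{-1}]_{ll},$$

and the last factor is positive. So the signs of the nonzero entries below $i$ are determined by that of $\xi_i$.

(v): The proper principal minors of $C$ equal $1$, and $\det C=1+2^k$. So $C$ is a $P$-matrix. If $l\ne i$ and $\xi_l\ne0$, then $\xi_l\xi_{l-1}<0$. Hence the signs are again determined by that of $\xi_i$.

For the lower bound, we allow the diagonal entries to lie anywhere in $[1,5/4]$. Choose $i$ with the least $R_i$. Put $\xi_{i+t}=(-3/2)^t$ for $0\le t\le k-2$, and $\xi_{i-1}=0$. Then $\pi_i(\xi)\le5/4$, and $\pi_{i+t}(\xi)\le-(3/2)^{2t}/12$ for $1\le t\le k-2$. Inequality (1.2) for $RC$ gives the claim.

(vi): The same vector, padded by zeros, gives the lower bound.

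Suppose that $\xi$ is any vector with all $\pi_l(\xi)\le0$. If $\xi_v\ne0$, the $P$-property of $A$ and of $C$ makes both $\xi_v[A\xi]_v$ and $\xi_v[C\xi]_v$ positive, a contradiction. If $\xi_v=0$, the same property gives $\xi=0$. So $M$ is a $P$-matrix and has a finite handicap $\bar\kappa$.

Let $N_A$ be the index set of $A$. Take $R_j=1$ on $N_A$ and $R_j=1+4\bar\kappa$ elsewhere. No $\xi\in K_i$ has a violation in $N_A$. For $i\notin N_A$ this is (3.2). For $i\in N_A$ we have $\xi_v[C\xi]_v\ge0$, and so $\sum_{l\in N_A}\pi_l(\xi)\ge\xi^TA\xi\ge0$. Outside $N_A$, the signs are determined by those of $\xi_i$ and $\xi_v$, as in (v). ∎

## 4 Complexity analysis of the algorithm

In this section we assume Condition 1.2(i). We first identify priorities for which a move should be short.

**Lemma 4.1.** *There is $r^*\in\mathbb Z^n$, with $\min_jr^*_j=0$ and $\sum_jr_j^*\le n^2\Lambda$, that has the following property. Call $i$* leading *if it maximizes $r_j-r_j^*$ over $j$. Consider a move of a leading index $i$, whose parameter before step 2.1 is $\nu$. Then every $l\ne i$ satisfies*

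$$\ell_l=0\qquad\text{or}\qquad R_i\nu\le16R_l\nu_l.\tag{4.1}$$

**Proof:** Sort the integers $\rho_j=\lfloor\log_4R_j\rfloor$. Shorten every gap longer than $\Lambda$ between consecutive values to $\Lambda$, and shift the least value to $0$. The resulting vector $r^*$ has the stated size, and

$$r_l^*-r_i^*\le\max\{\rho_l-\rho_i,\ -\Lambda\}\qquad(i,l\in N).$$

Let $i$ be leading, and let $\ell_l\ge1$ during its move in round $\tau$. Then $1\le\ell_l\le\tau+r_l$ and $\tau+r_i\le\Lambda$. Therefore $-\Lambda<r_l-r_i\le r_l^*-r_i^*$, which forces $r_l-r_i\le\rho_l-\rho_i$. The old level of $i$ is $\tau+r_i-1$, so

$$\nu_l/\nu\ \ge\ 4^{r_i-r_l-1}\ \ge\ 4^{\rho_i-\rho_l-1}\ \ge\ R_i/(16R_l).\qquad∎$$

For fixed $r$, the order of the moves and the levels in each move are not random. Fix a move of a leading index $i$, and ignore the budget. Call $z=(x,y)\in\Gamma$ a *kink* if

- it satisfies (3.1);
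- some pair $(x_j,y_j)$ with $j\ne i$ is a vertex of $\mathcal C_j$;
- every pair $l\ne i,j$ that lies on a tangent, given by $b$, has $|bx_l-1|\le1/2$.

By (N2), the index $j$ is unique, and each pair $l\ne i,j$ lies on exactly one ground line. We call this line its *label*.

Let $X$ be the number of kinks. It depends only on the curves $\mathcal C_l$ $(l\ne i)$. By Propositions 2.1(ii) and 3.2(iii), the move takes at most $1+X$ Newton iterations.

Many kinks could be almost identical, and then their differences would say nothing about $M$. Randomness prevents this. Call a kink *safe* if, for every $l\ne i,j$ whose label is a tangent, the curve $\mathcal C_l$ contains the segment of that tangent over $[(1-\eta)x_l,(1+\eta)x_l]$. Let $X_{\rm safe}$ be the number of safe kinks.

**Lemma 4.2.** *Draw the samples and walls of the indices $l\ne i$ independently, without conditioning on admissibility. Then $\mathbb EX\le2\,\mathbb EX_{\rm safe}$.*

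**Proof:** In the half-plane $s\le2U$ the curves take finitely many forms. By Proposition 3.2(ii), each choice has finitely many kinks. So the set $Z$ of points that are kinks for some draw is finite and not random.

Fix $z\in Z$. This determines $j$ and all labels. The event that $z$ is a kink is an intersection of independent events $E_l$ $(l\ne i)$, where $E_l$ concerns only $\mathcal C_l$.

Let $l\ne i,j$ be labelled by the tangent given by $b$, and write $s=x_l$. By Proposition 2.1(i), $E_l$ says that

- $b\in B$;
- $B$ has no element strictly between $b$ and $2/s-b$;
- $u>s$.

Here $u=s$ is impossible, because the pair lies on only one ground line. Given $E_l$, safety can fail at $l$ in only two ways.

*The wall may lie in $(s,(1+\eta)s)$.* Since $1+\eta<\theta$, this interval contains at most one possible wall. By the geometric law, the conditional probability is at most $p$.

*Some $b'\in B$ may be strictly nearer than $b$ to $1/s'$, where $|s'-s|\le\eta s$.* Then $b'$ is strictly between $b$ and $2/s'-b$, but not strictly between $b$ and $2/s-b$. Hence it lies in

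$$I=\Big[\frac2{(1+\eta)s}-b,\ \ \frac2{(1-\eta)s}-b\Big].$$

As $bs\le3/2$, the left end of $I$ is at least $(1/2-2\eta)/s$. The length of $I$ is $4\eta/((1-\eta^2)s)$. Since $\eta\le1/300$, the ratio of its ends is less than $1+10\eta=\theta$. So $I$ contains at most one ground number. If that number is not $b$, its conditional probability of lying in $B$ is $0$ or $p$.

By independence,

$$\Pr[z\text{ is a safe kink}]\ \ge\ (1-2p)^n\Pr[z\text{ is a kink}]\ \ge\ \tfrac12\Pr[z\text{ is a kink}].$$

Summing over $Z$ proves the lemma. ∎

Define

$$J=\big\lfloor240H\sqrt{1+4\kappa}\big\rfloor+1,\qquad G=nmJ\,(nm^2)^d.$$

Then $(1+4\kappa)/J^2<\eta^2/64$.

**Lemma 4.3.** *For every draw, admissible or not, $X_{\rm safe}\le G$.*

**Proof:** Cut $(0,\sqrt\nu]$ into $J$ intervals of equal length. Classify the safe kinks by the index $j$, the vertex of $\mathcal C_j$, and the interval containing $\sqrt{x_iy_i}$. There are at most $nmJ$ classes.

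Let $(x,y)$ and $(x',y')$ be in one class, and put $\xi=x-x'\in K_i$. By the arithmetic–geometric mean inequality,

$$\pi_i(\xi)\le\Big(\sqrt{x_iy_i}-\sqrt{x_i'y_i'}\Big)^2\le\nu/J^2.\tag{4.2}$$

Suppose that the two kinks have different labels at some $l\ne i,j$. A curve has only one vertical ray, so one of the labels is a tangent. Say it is that of $(x,y)$, given by $b$.

We first note that $\ell_l\ne0$. Otherwise $|bx_l-1|\le1/2$ and (2.1) would give $y_l\ge3Y/2$.

Next, $(x_l',y_l')$ lies on $\mathcal C_l$ but outside the safe segment around $(x_l,y_l)$. The curve is monotone, so

$$|x_l-x_l'|\ge\eta x_l,\qquad|y_l-y_l'|\ge\nu_lb^2\eta x_l,\qquad\pi_l(\xi)\le-\nu_l\eta^2/4.$$

Together with (4.1) and (4.2), this gives

$$(1+4\kappa)R_i\pi_i(\xi)+R_l\pi_l(\xi)\ \le\ R_i\nu\Big(\frac{1+4\kappa}{J^2}-\frac{\eta^2}{64}\Big)\ <\ 0.$$

Thus, for the matrix $RM$, the vector $\xi$ violates $\kappa$ at every index where the labels differ. The sign of $\xi_l$ there is determined by the order of the two pieces along $\mathcal C_l$.

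By Proposition 3.2(ii), distinct kinks of a class have distinct label vectors. Suppose that these vectors had a cube on a set $T$ of $d+1$ indices. Given $\sigma\in\{-1,1\}^T$, choose a kink that uses the right-hand one of the two pieces where $\sigma_l=1$, and the left-hand one where $\sigma_l=-1$. Choose a second kink with the opposite pieces. Their difference has signs $\sigma$ and violates $\kappa$ on all of $T$.

The sets $K_i$ are the same for $M$ and $RM$, so $T$ would be shattered from $i$, contrary to Condition 1.2(i). By Proposition 3.3, each class therefore has at most $(nm^2)^d$ members. ∎

**Theorem 4.4.** *Suppose that Condition 1.2(i) holds.*

(i) *Ignoring the budget, a move of a leading index takes at most $5G$ Newton iterations in expectation.*

(ii) *The algorithm returns an $\epsilon$-solution with bound $U$. The expected total number of Newton iterations is at most*

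$$480\,n^5\Lambda^3G\ =\ O\Big(\sqrt{1+\kappa}\;n^6\Lambda^4H^2\,(25n\Lambda^2H^2)^d\Big)\ \le\ \sqrt{1+\kappa}\,(n\Lambda)^{O(d+1)},$$

*where $H=O(n\log(n\Lambda))$ and the implied constants are absolute.*

**Proof:** (i): By Lemmas 4.2 and 4.3, $\mathbb EX\le2G$ for unconditioned draws. The algorithm conditions on an event of probability at least $1/2$, by (2.2). So the expected number of iterations is at most $1+4G\le5G$.

(ii): Correctness is Proposition 3.2(iv). Consider a stage with $Q\ge40n^2\Lambda G$. Each run uses fresh randomness and has at most $n\Lambda$ moves. By (i) and Markov's inequality, whatever the earlier runs did, a run is abandoned at a leading index with probability at most

$$n\Lambda\cdot5G/Q\le1/(8n).$$

Define

$$\Phi(r)=\sum_{j\in N}\Big(\max_l(r_l-r_l^*)-(r_j-r_j^*)\Big)\ \ge\ 0.$$

At the start of the stage, $\Phi=\sum_jr_j^*\le n^2\Lambda$. Abandoning a run at a leading index raises $\Phi$ by $n-1$. Abandoning it at any other index lowers $\Phi$ by $1$.

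Let $A$ be the number of runs in the stage that are abandoned at a leading index. Then $\mathbb EA\le n\Lambda/4$. If all $2n^2\Lambda$ runs are abandoned, then

$$0\le n^2\Lambda-2n^2\Lambda+nA,$$

so $A\ge n\Lambda$. Hence the stage fails with probability at most $1/4$.

A stage uses at most $2n^3\Lambda^2Q$ iterations. Let $Q_0<80n^2\Lambda G$ be the first budget that is at least $40n^2\Lambda G$. The stages up to $Q_0$ use at most $4n^3\Lambda^2Q_0$ iterations in total. The $k$-th later stage is reached with probability at most $4^{-k}$ and has budget $2^kQ_0$. So the later stages add at most $2n^3\Lambda^2Q_0$ in expectation. ∎

**Corollary 4.5.**

(i) *Suppose that both parts of Condition 1.2 hold and that $U>\gamma$. Then, within the bound of Theorem 4.4, the algorithm returns $(x,y)\ge(0,0)$ with $y=Mx+q$ and $x_jy_j\le\epsilon$ for all $j$. For $U=1+\gamma$, the number $\Lambda$ depends on $\bar\kappa$ only through an additive term $O(\log(1+\bar\kappa))$.*

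(ii) *Under both parts of Condition 1.2, an LCP with rational data of length $L$ can be solved exactly in expected time $\sqrt{1+\kappa}\,L^{O(d+1)}$.*

(iii) *Let $M$ be a $P_0$-matrix such that, after some positive row scaling, (1.2) holds outside $K\ge1$ closed orthants. Then an $\epsilon$-solution with bound $U$ is found in $\sqrt{1+\kappa}\,(n\Lambda)^{O(1+\log K)}$ expected Newton iterations, however badly (1.2) fails in those orthants.*

**Proof:** (i) follows from Proposition 3.1, and (iii) from Proposition 1.3(ii).

(ii): A sufficient matrix has handicap at most $2^{O(L)}$ (Theorem 1.2 of [EV26]). If there is a feasible interior point, there is one of length polynomial in $L$. So $U=2^{\operatorname{poly}(L)}$ exceeds $\gamma$.

Take $\epsilon=2^{-cL}$ with a sufficiently large constant $c$. A feasible point with all $x_jy_j\le\epsilon$ can then be rounded to a solution of (1.1) in polynomial time [KMNY91], and $\Lambda$ is polynomial in $L$.

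Each iterate solves a linear system whose coefficients come from the data and from ground lines. So all numbers have polynomial length. ∎

## 5 Concluding remarks

The size of the handicap does not by itself make an LCP hard for smoothing methods. For a $P_0$-matrix and bounded variables, one randomized algorithm finds an $\epsilon$-solution in

$$\sqrt{1+\kappa}\,(n\Lambda)^{O(d+1)}$$

expected Newton iterations, simultaneously for all $\kappa$, $d$ and row scalings $R$ with $RM\in P_*^d(\kappa)$. Equivalently, it can be slow only if, under every row scaling, severe violations of (1.2) realize all sign patterns on a large set of indices. This extends the polynomially solvable class of [EV26], for problems with a feasible interior point. It also gives a complexity bound in the $P_0$ case mentioned in [Ext], though for a different algorithm.

The result has the following limits.

- It does not settle whether all sufficient LCPs can be solved in polynomial time. For $d$ of order $n$ the bound is worse than enumeration. A bound polynomial in $d$ would settle that question, because every $P_0$-matrix lies in $P_*^{n-1}(0)$.
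- For $d=0$, the powers of $n$ and $\Lambda$ are much larger than those of interior-point methods.
- We give no test for membership in $P_*^d(\kappa)$. The algorithm does not need one.

## References

[Cha70] R. Chandrasekaran, A special case of the complementary pivot problem, *Opsearch* 7 (1970).

[CPS92] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[CS89] K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* 4 (1989).

[DDLZ26] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376.

[dKE11] E. de Klerk and M. E.-Nagy, On the complexity of computing the handicap of a sufficient matrix, *Math. Program.* 129 (2011).

[EV26] M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701.

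[Ext] The note extending the algorithm and analysis of [HIY00] to $P_*(\kappa)$-LCP, from which the present paper starts (see its Condition 1.1, Proposition 3.1 and Theorem 4.3).

[GS12] B. Gärtner and M. Sprecher, A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem, *Oper. Res. Lett.* 40 (2012).

[HIY00] K. Hotta, M. Inaba and A. Yoshise, A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems, *Comput. Optim. Appl.* 17 (2000).

[HL95] D. Haussler and P. M. Long, A generalization of Sauer's lemma, *J. Combin. Theory Ser. A* 71 (1995).

[JRTV96] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Ann. Oper. Res.* 62 (1996).

[KMNY91] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

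[KS06] J. A. Kelner and D. A. Spielman, A randomized polynomial-time simplex algorithm for linear programming, *Proc. STOC*, 2006.

[Mor02] W. D. Morris, Jr., Randomized pivot algorithms for P-matrix linear complementarity problems, *Math. Program.* 92 (2002).

[MVV26] H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

[Nat89] B. K. Natarajan, On learning sets and functions, *Machine Learning* 4 (1989).

[XB99] S. Xu and J. V. Burke, A polynomial time interior-point path-following algorithm for LCP based on Chen–Harker–Kanzow smoothing techniques, *Math. Program.* 86 (1999).
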